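# Short Proofs and a Correction for Buyout Price Optimization in the Rent-to-Own Business

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A rent-to-own (RTO) firm chooses the prices at which a renter may buy the item he is renting. Armaghan, Çakanyıldırım, Frazelle and Rajamani state two main results on these prices under a fixed utilization. One is a dynamic program (DP) for the general discrete-time model. The other is a closed-form price path for a continuous-time special case with uniform valuations, no returns and no cap tied to the remaining rent. We look for simpler proofs of both. **Methodology/results:** We prove the DP result at full strength, for arbitrary continuous valuation distributions, from the fact that the attainable expected rental durations form an interval. The closed-form result is false as stated, and we give an exact counterexample. By completing a square, we then solve the special case over continuous price paths for every feasible utilization, and we determine when the original formula is optimal. **Managerial implications:** The correction does not affect the DP. In the special case, optimal prices still shift weakly down as the initiation probability or the idleness rises. They are concave and nonincreasing in time if the rental fee is at most the width of the valuation range and the expected rental duration exceeds an explicit threshold. Below that threshold, they are convex and nondecreasing.

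**Key words:** rent-to-own, buyout prices, dynamic programming, expectation constraint, Riccati equation

---

## 1. Introduction

An RTO agreement ends when the renter returns the item, accepts a buyout price, or pays rent for the full term. High buyout prices keep the item on rent, and low ones bring an early sale. Armaghan et al. (working paper), hereafter ACFR, handle this tradeoff by first fixing the *utilization*, the long-run fraction of time on rent. They then optimize prices subject to that target.

Two results carry their analysis. Their Proposition 4 solves the general fixed-utilization problem by a DP with a scalar state, and their algorithm and case study rest on it. Their Proposition 3 gives a formula for the optimal prices in a special case. We give a short proof of the first. No proof of the second is possible, because it is false as stated, so we prove a corrected version.

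**Related Literature:** The model and the DP are due to ACFR, and all our references to their statements concern the working paper listed below. We know of no other proof of their DP result and no earlier correction of their formula.

Fixing utilization amounts to fixing an expected stopping time. Kennedy (1982) treats constraints on such expectations with a Lagrange multiplier. Miller (2017), Bayraktar and Yao (2017) and Ankirchner et al. (2019) instead carry the conditional expected remaining time or cost as a state. We use the first idea in continuous time and the second in discrete time.

Gallego and van Ryzin (1994) study pricing as the control of a sales intensity. Our differential equation is a one-unit, linear-demand version of their optimality equation, with a multiplier added. Completing a square by means of a Riccati equation goes back to Legendre (see Gelfand and Fomin 1963). None of these techniques is ours, and our proofs invoke no result from these works or from ACFR.

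**Approach and Contributions:** ACFR define the DP state from the prices already offered. They validate the DP through four claims (their Claims 8–11), which include an induction on price bounds and a two-way inclusion between feasible sets. Further algebra appears in their Appendices C.3 and C.4. We work only with the prices still to come. The expected remaining duration is continuous and monotone in those prices, so its range is an interval, and the DP constraint expresses membership in that interval. ACFR use such an argument for the whole agreement in their Lemma 3. Applied in every rental state, it makes the comparison of feasible sets unnecessary.

For the special case, one integration by parts replaces their rescaling lemma, Euler–Lagrange equation and Legendre test. The resulting identity proves global optimality and uniqueness of the corrected path. It also shows that their formula solves a different problem, in which the probability of reaching the end of the term is prescribed.

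We set up the model in §2, treat the special case in §3 and the general problem in §4, and conclude in §5. The proofs are in the Appendix. Sections 3 and 4 can be read independently of each other.

## 2. The RTO Markov Chain and the Inner Pricing Problem

The data are a term $T\ge2$, a rental fee $s>0$, a replacement cost $c$, an initiation probability $\alpha\in(0,1]$ and a probability $\rho\in(0,1]$ of sustaining an agreement. With $k$ periods remaining, the renter's valuation has distribution function $F_k$, and $\bar F_k=1-F_k$. Each $F_k$ is continuous, a property ACFR also use (see the proof of their Lemma 3). The firm chooses prices $p_k\in[s,ks]$ for $1\le k\le T-1$, so $p_1=s$.

An inventory slot moves among the states $1,\dots,T$ as follows.

- From the idle state $T$, it moves to $T-1$ and earns $s$ with probability (wp) $\alpha$. Otherwise it stays idle.
- From a state $2\le k\le T-1$, it moves to $k-1$ and earns $s$ wp $\rho F_k(p_k)$. It moves to $T$ and earns $p_k-c$ wp $\rho\bar F_k(p_k)$. Otherwise it moves to $T$ and earns nothing.
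- From state $1$, it moves to $T$, earning $s-c$ wp $\rho$ and nothing otherwise.

Let $\pi_k$ be the stationary probabilities and $R_T$ the stationary expected profit per period. An idleness $\gamma$ is *achievable* if some price path has $\pi_T=\gamma$. For such $\gamma$, the *inner pricing problem* is

$$R_T^*(\gamma;\alpha)=\max\{R_T:\ p_k\in[s,ks]\text{ for all }k,\ \ \pi_T=\gamma\}.\tag{1}$$

Let $D_k$ and $W_k$ be the expected remaining duration and profit of an agreement in state $k$. Both depend only on $p_k,\dots,p_1$. We have $D_1=1$ and $W_1=\rho(s-c)$, and conditioning on the next transition gives

$$D_k=1+\rho F_k(p_k)D_{k-1},\qquad W_k=\rho\bar F_k(p_k)(p_k-c)+\rho F_k(p_k)(s+W_{k-1}).\tag{2}$$

The second recursion is ACFR's Claim 9. The next lemma is also theirs, in different notation, and we reprove it for completeness.

**LEMMA 1.** *Every price path satisfies $\pi_T=1/(1+\alpha D_{T-1})$ and $R_T=\alpha\pi_T(s+W_{T-1})$.*

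Thus, with $\delta=(1-\gamma)/(\alpha\gamma)$, problem (1) becomes

$$R_T^*(\gamma;\alpha)=\alpha\gamma\max\{s+W_{T-1}:\ p_k\in[s,ks]\text{ for all }k,\ \ D_{T-1}=\delta\},\tag{3}$$

which is problem (7) of ACFR.

## 3. Completing the Square for the Optimal Price Path

In the special case, elapsed time $t$ runs over $[0,T]$, there are no returns, and valuations are uniform on $[s,s+1]$. Any real $T>0$ is allowed. A price $p(t)$ produces buyouts at rate $\lambda(t)=1+s-p(t)$. Let $\Lambda$ be the set of continuous functions $\lambda:[0,T]\to[0,1]$. The survival probability, expected duration and expected sales revenue are

$$\bar G_\lambda(t)=e^{-\int_0^t\lambda},\qquad D(\lambda)=\int_0^T\bar G_\lambda\,dt,\qquad J(\lambda)=\int_0^T\bar G_\lambda\,\lambda\,(1+s-\lambda)\,dt.$$

ACFR's *reformulated pricing problem*, which omits the cap $s(T-t)$ on prices, is

$$\max\{J(\lambda):\ \lambda\in\Lambda,\ D(\lambda)=\delta\}.\tag{4}$$

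They also require $\bar G_\lambda\in C^2$, that is, $\lambda\in C^1$. Remark 2 deals with this restriction. Since $e^{-t}\le\bar G_\lambda(t)\le1$, feasibility requires $1-e^{-T}\le\delta\le T$. At the two endpoints, the only feasible rates are $\lambda\equiv1$ and $\lambda\equiv0$, respectively.

### 3.1. A Counterexample

Let $\ell(T)=(T^2+6T+12)/(3(T+2)^2)$. For $\ell(T)\le\delta/T<1$, ACFR's Proposition 3 asserts that the optimal price is $1+s-\hat\lambda(t)$, where

$$\hat\lambda(t)=\frac{2}{C-t},\qquad C=\frac{1+\sqrt{1-\frac43(1-\delta/T)}}{2(1-\delta/T)}\,T.\tag{5}$$

**Remark 1.** The assertion is false. Take $T=20$, $s=0.2$ and $\delta=35/3$. Then $\delta/T=7/12>\ell(20)=133/363$ and $C=40$. Using $J(\lambda)=(1+s)(1-\bar G_\lambda(T))-\int_0^T\bar G_\lambda\lambda^2dt$, we compare two smooth feasible rates.

| Rate | $\bar G_\lambda(t)$ | $D(\lambda)$ | $J(\lambda)$ |
|---|---|---|---|
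| $\hat\lambda(t)=2/(40-t)$ | $(1-t/40)^2$ | $35/3$ | $0.9-0.05=0.85$ |
| $\lambda(t)=1/(24-t)$ | $1-t/24$ | $35/3$ | $1-(\ln6)/24>0.92$ |

The gap is in their Claim 5, which uses the Euler–Lagrange equation of the unconstrained functional. The duration constraint survives their rescaling, in the form $\int_0^T\bar G=\delta\bar G(0)$, and so it needs a multiplier. The free value $\bar G(T)$ also needs a boundary condition.

### 3.2. The Corrected Price Path

Write $m=(1+s)/2$. The following identity accounts for both missing conditions.

**LEMMA 2.** *For every $\lambda\in\Lambda$ and $z\in C^1[0,T]$,*

$$J(\lambda)=2\big(m-z(0)\big)-2\big(m-z(T)\big)\bar G_\lambda(T)+\int_0^T\bar G_\lambda\big[z^2-2\dot z-(\lambda-z)^2\big]dt.\tag{6}$$

We choose $z$ so that the term at $T$ vanishes and the maximum of the bracket over $\lambda\in[0,1]$ is a constant $\mu$. Let $P(x)=\min\{1,\max\{0,x\}\}$ be the point of $[0,1]$ nearest to $x$, and let $h(x)=x^2-(P(x)-x)^2$. Thus $h(x)$ equals $0$, $x^2$ and $2x-1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively, and $h'=2P$. Because $h$ is globally Lipschitz, the equation

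$$2\dot z=h(z)-\mu,\qquad z(T)=m\tag{7}$$

has a unique solution $z_\mu$ on $[0,T]$ for each real $\mu$. Put $\lambda_\mu=P(z_\mu)$. Let $\delta_0=(1-e^{-P(m)T})/P(m)$ be the expected duration under the constant rate $P(m)$.

**PROPOSITION 1 (Corrected Optimal Price Path).** *Let $1-e^{-T}<\delta<T$.*

*(i) Some $\mu$ satisfies $D(\lambda_\mu)=\delta$. For any such $\mu$, the rate $\lambda_\mu$ is the unique solution of (4), so the optimal price path is $p^*=1+s-\lambda_\mu$.*

*(ii) For each $t$, the price $p^*(t)$ is nondecreasing in $\delta$, and hence nonincreasing in $\alpha$ and in $\gamma$.*

*(iii) The path $p^*$ is constant if and only if $\delta=\delta_0$. If $s\le1$, it is concave and nonincreasing for $\delta>\delta_0$, and convex and nondecreasing for $\delta<\delta_0$. If $s>1$, it is nonincreasing, equals $s$ on a final interval, and is not concave.*

The proof shows that $\bar G_{\lambda_\mu}(t)\,\dot p^*(t)$ is constant while the price lies strictly between $s$ and $s+1$. This explains the curvature: as survival becomes less likely, the price moves faster.

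The path is explicit up to the scalar $\mu$. For $s\le1$,

$$\lambda_\mu(t)=\frac{m+\mu\theta}{1+m\theta},\qquad
\theta=\begin{cases}\tanh\big(\sqrt\mu\,(T-t)/2\big)/\sqrt\mu,&\mu>0,\\ (T-t)/2,&\mu=0,\\ \tan\big(\sqrt{-\mu}\,(T-t)/2\big)/\sqrt{-\mu},&\mu<0.\end{cases}\tag{8}$$

This formula applies backward from $T$ for as long as its value stays in $[0,1]$. At earlier times, $\lambda_\mu$ keeps the value, $0$ or $1$, at which the formula left that interval. For $s>1$, we have $\mu<1$ and $\lambda_\mu=1$ on $[t_1,T]$, where $t_1=T-\ln\frac{s-\mu}{1-\mu}$. Before $t_1$, the preceding description holds with $(1,t_1)$ in place of $(m,T)$.

**Remark 2.** Restricting (4) to $\lambda\in C^1$ does not change its supremum. By uniqueness, the restricted problem therefore has a maximizer exactly when $\lambda_\mu\in C^1$, and that maximizer is $\lambda_\mu$. We allow continuous rates because $\lambda_\mu$ can have a kink where it meets $0$ or $1$.

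The next result records what remains true of the original statement.

**PROPOSITION 2 (Scope of the Original Formula).** *Let $\ell(T)\le\delta/T<1$.*

*(i) The rate $\hat\lambda$ is feasible for (4). It uniquely maximizes $J$ among all $\lambda\in\Lambda$ with $\bar G_\lambda(T)=(1-T/C)^2$.*

*(ii) It solves (4) if and only if $s\le1$ and $C=T+4/(1+s)$.*

*(iii) If $s\le1$ and $T\ge3$, the optimal path $p^*$ is concave and nonincreasing.*

For given $T$ and $s$, formula (5) is thus optimal for at most one $\delta<T$. The shape that ACFR report nevertheless holds, in the weak sense, throughout their range of $\delta$ when $s\le1$ and $T\ge3$. Some restriction on $T$ is needed. The instance $T=2$, $s=0.1$, $\delta=1.2$ lies in their range but has $\delta<\delta_0\approx1.213$, so its optimal price rises over time.

## 4. Dynamic Programming for the General Problem

We return to the model of §2. Let $L_k$ and $U_k$ be the values of $D_k$ at the lowest and the highest prices. By (2),

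$$L_k=1+\sum_{i=1}^{k-1}\rho^i\prod_{j=k-i+1}^{k}F_j(s),\qquad U_k=1+\sum_{i=1}^{k-1}\rho^i\prod_{j=k-i+1}^{k}F_j(js).$$

The DP state is the rescaled remaining duration $A_k=(D_k-1)/\rho$. Let $\mathcal A_k=[(L_k-1)/\rho,\,(U_k-1)/\rho]$. The following is ACFR's Proposition 4, with the domain of the value function made explicit.

**PROPOSITION 3 (Validity of the DP).** *Let $v_1(0)=\rho(s-c)$. For $2\le k\le T-1$ and $a\in\mathcal A_k$, let*

$$\begin{aligned}v_k(a)=\max_{p\in[s,ks]}\ &\rho\bar F_k(p)(p-c)+\rho F_k(p)\Big(s+v_{k-1}\big((a/F_k(p)-1)/\rho\big)\Big)\\ \text{s.t. }\ &a/U_{k-1}\le F_k(p)\le a/L_{k-1}.\end{aligned}\tag{9}$$

*The recursion is well defined and its maxima are attained. For achievable $\gamma$, following maximizers from $a_{T-1}=(1-\gamma-\alpha\gamma)/(\alpha\gamma\rho)$ produces an optimal price path for (1), and*

$$R_T^*(\gamma;\alpha)=\alpha\gamma\big(s+v_{T-1}(a_{T-1})\big).$$

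If $F_k(p)=0$, the agreement cannot continue past state $k$. The second term in (9) is then read as zero, and the later prices are arbitrary. The proposition needs no concavity, and the valuation distributions may differ across states.

## 5. Conclusion

ACFR's DP is valid because the attainable remaining durations form an interval in every rental state. Their closed-form path is optimal when the probability of completing the term is prescribed, but in general not when only the utilization is. For the latter problem, the optimal path is given by (7). Their algorithm and case study use the DP, so neither depends on the formula corrected here.

## References

Ankirchner S, Klein M, Kruse T (2019) A verification theorem for optimal stopping problems with expectation constraints. *Applied Mathematics & Optimization* 79(1):145–177.

Armaghan M, Çakanyıldırım M, Frazelle AE, Rajamani D (working paper) Buyout price optimization in the rent-to-own business. The University of Texas at Dallas, https://utdallas.edu/~aef180002/RTO_Buyout_Price_Optimization.pdf.

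Bayraktar E, Yao S (2017) Dynamic programming principles for optimal stopping with expectation constraint. arXiv:1708.02192.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

Gelfand IM, Fomin SV (1963) *Calculus of Variations* (Prentice-Hall).

Kennedy DP (1982) On a constrained optimal stopping problem. *Journal of Applied Probability* 19(3):631–641.

Miller CW (2017) Nonlinear PDE approach to time-inconsistent optimal stopping. *SIAM Journal on Control and Optimization* 55(1):557–573.

## Appendix

### A. Proofs for the General Problem

**Proof of Lemma 1:** For $k<T$, let $x_k=\prod_{j=k+1}^{T-1}\rho F_j(p_j)$, and let $r_k$ be the expected one-period profit in state $k$. State $k$ is entered only from $k+1$, so $\pi_k=\alpha\pi_Tx_k$. Unrolling (2) gives $D_{T-1}=\sum_{k<T}x_k$ and $W_{T-1}=\sum_{k<T}x_kr_k$. Hence

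$$1=\sum_{k\le T}\pi_k=\pi_T(1+\alpha D_{T-1}),\qquad R_T=\alpha\pi_Ts+\sum_{k<T}\pi_kr_k=\alpha\pi_T(s+W_{T-1}).\qquad\square$$

**Proof of Proposition 3:** By (2), $D_k$ is continuous and nondecreasing on the box of prices $\prod_{j\le k}[s,js]$, so its range is exactly $[L_k,U_k]$. Hence

$$V_k(a)=\max\{W_k:\ A_k=a\},$$

with the maximum taken over that box, is defined exactly for $a\in\mathcal A_k$ and is attained by compactness. Clearly $V_1(0)=v_1(0)$. We show that $V_k$ satisfies (9) for $k\ge2$.

Fix $a\in\mathcal A_k$ and $p_k=p$. By (2), $A_k=F_k(p)D_{k-1}$. The later prices can therefore be chosen to give $A_k=a$ if and only if

$$F_k(p)L_{k-1}\le a\le F_k(p)U_{k-1},$$

which is the constraint in (9). Suppose it holds. If $F_k(p)>0$, the choices that work are exactly those with $A_{k-1}=a':=(a/F_k(p)-1)/\rho$, and so $a'\in\mathcal A_{k-1}$. By (2), the best of them are those attaining $W_{k-1}=V_{k-1}(a')$. If $F_k(p)=0$, the later prices affect neither $A_k$ nor $W_k$.

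Maximizing over $p$ now gives (9). Thus $v_k=V_k$ by induction, and successive maximizers in (9) form a path attaining $V_k(a)$. Finally, $D_{T-1}=\delta$ is equivalent to $A_{T-1}=(\delta-1)/\rho=a_{T-1}$, so (3) completes the proof. $\square$

### B. Proofs for the Special Case

**Proof of Lemma 2:** Write $\lambda(2m-\lambda)=2\lambda(m-z)+z^2-(\lambda-z)^2$. Multiply by $\bar G_\lambda$ and integrate over $[0,T]$. Since $\lambda\bar G_\lambda=-\dot{\bar G}_\lambda$, integrating the first term by parts gives (6). $\square$

**Proof of Proposition 1:** (i) Take $z=z_\mu$ in (6). By (7), the term at $T$ vanishes and $z^2-2\dot z=\mu+(\lambda_\mu-z)^2$. So every $\lambda\in\Lambda$ satisfies

$$J(\lambda)=2\big(m-z(0)\big)+\mu D(\lambda)-\int_0^T\bar G_\lambda\big[(\lambda-z)^2-(\lambda_\mu-z)^2\big]dt.$$

Since $\lambda_\mu(t)$ is the unique point of $[0,1]$ nearest to $z(t)$, the integral is nonnegative and vanishes only for $\lambda=\lambda_\mu$. Thus $\lambda_\mu$ is the unique maximizer among rates with duration $D(\lambda_\mu)$.

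It remains to match $\delta$. For $\nu>\mu$, the difference $d=z_\nu-z_\mu$ solves $\dot d=qd-(\nu-\mu)/2$ with $d(T)=0$, where $q(t)=\int_0^1P\big(z_\mu(t)+x\,d(t)\big)dx\in[0,1]$. Therefore

$$\frac{2\,d(t)}{\nu-\mu}=\int_t^Te^{-\int_t^rq}\,dr\in\big[1-e^{t-T},\ T-t\big].$$

For each $t<T$, it follows that $z_\mu(t)$ is continuous and increasing in $\mu$ and tends to $\pm\infty$ as $\mu\to\pm\infty$. By bounded convergence, $D(\lambda_\mu)$ is continuous and nonincreasing in $\mu$, with limit $T$ at $-\infty$ and limit $1-e^{-T}$ at $+\infty$. So it takes the value $\delta$.

(ii) By this monotonicity, a larger $\delta$ requires a smaller $\mu$, which gives a weakly smaller $\lambda_\mu$ and a weakly higher price. Also, $\delta=(1-\gamma)/(\alpha\gamma)$ decreases in $\alpha$ and in $\gamma$.

(iii) For $\mu_0=h(m)$, we have $z_{\mu_0}\equiv m$ and $D(\lambda_{\mu_0})=\delta_0$. Since $\lambda_\mu(T)=P(m)$ for every $\mu$, the optimal path is constant exactly when $\delta=\delta_0$.

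Differentiating (7) gives $\ddot z=\lambda_\mu\dot z$. Hence $\bar G_{\lambda_\mu}\dot z$ is constant, and $\dot z$ has everywhere the sign of $2\dot z(T)=\mu_0-\mu$.

If $\delta<\delta_0$, then $\mu>\mu_0$, so $z$ is decreasing, concave and at least $m$. Then $\lambda_\mu=\min\{1,z\}$ is concave and nonincreasing, and $p^*$ is convex and nondecreasing.

If $\delta>\delta_0$, then $\mu<\mu_0$, so $z$ is increasing, convex and at most $m$, and $p^*$ is nonincreasing. For $s\le1$, we have $m\le1$, so $\lambda_\mu=\max\{0,z\}$ is convex and $p^*$ is concave.

For $s>1$, we always have $\delta>\delta_0=1-e^{-T}$, and $z(T)>1$ gives $p^*=s$ near $T$. A concave nonincreasing function that is constant on a final interval is constant throughout. So $p^*$ is not concave. $\square$

**Derivation of (8):** Put $r=(T-t)/2$. While $z\in[0,1]$, equation (7) reads $dz/dr=\mu-z^2$. In all three cases, $\theta=0$ at $r=0$ and $d\theta/dr=1-\mu\theta^2$. So $z=(m+\mu\theta)/(1+m\theta)$ starts at $m$ and satisfies

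$$\frac{dz}{dr}=\frac{(\mu-m^2)(1-\mu\theta^2)}{(1+m\theta)^2}=\mu-z^2.$$

For $\mu<0$, it reaches $0$ before the tangent has a pole. Since $z_\mu$ is monotone, it does not return to $[0,1]$ after leaving.

For $s>1$, the solution while $z\ge1$ is $z=e^{t-T}m+(1-e^{t-T})(1+\mu)/2$. Because $\delta>1-e^{-T}$ rules out $\lambda_\mu\equiv1$, this expression must equal $1$ at some positive time. That forces $\mu<1$, and solving for the time gives $t_1$. $\square$

**Proof of Remark 2:** Fix $\varepsilon\in(0,1)$. Since $\lambda_\mu$ is not identically $0$ or $1$,

$$D\big((1-\varepsilon)\lambda_\mu\big)>\delta>D\big((1-\varepsilon)\lambda_\mu+\varepsilon\big).$$

Both $D$ and $J$ are continuous in the uniform norm. Choose a Bernstein polynomial $g:[0,T]\to[0,1]$ within $\varepsilon$ of $\lambda_\mu$, close enough that both inequalities hold with $g$ in place of $\lambda_\mu$. Then $D((1-\varepsilon)g+\eta)=\delta$ for some $\eta\in[0,\varepsilon]$. This rate is smooth, feasible and within $2\varepsilon$ of $\lambda_\mu$. Let $\varepsilon\to0$. $\square$

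**Proof of Proposition 2:** (i) By (5), $x=T/C$ is the smaller root of $1-x+x^2/3=\delta/T$. The left side decreases from $1$ to $\ell(T)$ on $[0,T/(T+2)]$, so $C\ge T+2$ and $\hat\lambda\in\Lambda$. Moreover, $\bar G_{\hat\lambda}(t)=(1-t/C)^2$ has integral $T(1-x+x^2/3)=\delta$.

Now take $z=\hat\lambda$ in (6). Since $z^2=2\dot z$, fixing $\bar G_\lambda(T)$ makes $J(\lambda)$ a constant minus $\int_0^T\bar G_\lambda(\lambda-\hat\lambda)^2dt$. This proves (i).

(ii) The rate $\hat\lambda$ is feasible and strictly increasing, so $1-e^{-T}<\delta<T$ and Proposition 1 applies. If $\hat\lambda$ is optimal, part (iii) of that proposition forces $s\le1$. Then $\hat\lambda(T)=P(m)=m$, which says $C=T+4/(1+s)$. Conversely, under these conditions $\hat\lambda$ solves (7) with $\mu=0$ and is therefore optimal.

(iii) Since $1/2\le m\le1$, we have $\delta_0=\int_0^Te^{-mt}dt\le2(1-e^{-T/2})$. On the other hand,

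$$\delta\ge T\ell(T)=\frac{T+2}{3}-\frac{8}{3(T+2)^2}.$$

At $T=3$, we have $T\ell(T)=1.56$ and $2(1-e^{-T/2})<1.554$. For $T\ge3$, the first function has derivative greater than $1/3$, and the second has derivative $e^{-T/2}<1/3$. Hence $\delta>\delta_0$, and Proposition 1(iii) applies. $\square$
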